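# Asymptotically Optimal One-Sided Gossiping with Multiple Uncoded Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how quickly $k$ pieces can be spread from one source to $n$ users when contacts are uniformly random and each user uploads at most one uncoded piece per time slot. Piece selection is one-sided: a user decides what to push or pull without knowing anything about the user it will contact. Sanghavi, Hajek and Massoulié gave a protocol, INTERLEAVE, with a guarantee of $9k+2(1+\epsilon)\log_2 n$ slots for $k$ polynomial in $n$. We show that the optimal time is $(1+o(1))(\kappa k+\log_2 n)$ as $n\to\infty$, uniformly in $k$, where $\kappa\approx1.6281$ is an explicit constant. The upper bound is attained with high probability by a new protocol, CASCADE, in which users know $n$ and choose which of the uploads competing for a slot to carry out. The lower bound holds even if users know the entire history of the network. If a planned push cannot be withdrawn in favor of an incoming request, then $(\kappa+\epsilon)k+O(\log^2 n)$ slots still suffice.

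## 1 Introduction

A peer-to-peer network speeds up the distribution of a file by cutting it into pieces, which users relay as soon as they have them. With $n$ users, $k$ pieces and one upload per user per slot, a central scheduler can finish in about $k+\log_2 n$ slots [2]. An unstructured network has no scheduler, and its users meet at random. In the lightest protocols they do not even compare their collections: a user sends a piece, or asks for one, on the basis of its own state. Such piece selection is called *one-sided*. This paper determines, to first order, how much time it costs.

The question comes from Sanghavi, Hajek and Massoulié [1]. They showed that one-sided protocols that only push, or only pull, need on the order of $k\log n$ slots. Their main result is that INTERLEAVE, which alternates the two, delivers the first $k$ pieces within $9k+2(1+\epsilon)\log_2 n$ slots. This holds with probability at least $1-5n^{-s}$ for any $s<\frac12$, when $n$ is large and $k$ is at most polynomial in $n$ [1, Theorem 6]. Their simulations put the actual running time of INTERLEAVE near $2(k+\log_2 n)$.

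Other efficient protocols use additional resources. Random linear network coding was analyzed by Deb, Médard and Choute [3], and Haeupler [4] proved that it takes $O(k+\log n)$ rounds. Without coding, Fernandess and Malkhi [5] and Bonald et al. [6] obtain efficient dissemination by letting the choice of piece depend on what the contacted user holds. A push-pull scheme that does without this information is modeled in [7], with playout probability as the measure of performance. For the completion time of uncoded one-sided protocols, we know of no guarantee better than that of INTERLEAVE. We also know of no lower bound beyond the centralized one for protocols that use both pushes and pulls.

We close this gap. For users who know $n$ and may choose among competing uploads, we reduce the coefficient of $k$ from $9$ to $\kappa+\epsilon$, where $\kappa\approx1.6281$. We also reduce the coefficient of $\log_2 n$ from $2(1+\epsilon)$ to $1+\epsilon$, and remove the restriction on $k$. We then show that the resulting bound is asymptotically optimal for every $k$.

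Section 2 describes the model. Section 3 states the results and the protocol, and Section 4 proves them. Section 5 discusses what remains open. The appendix contains some calculus and the analysis of the protocol's seeding step.

## 2 Framework

We use the model of [1] with the *hard constraint* on uploads. There are $n$ users. One of them, the source, initially holds all the pieces, and the others hold none. In every slot each user has a *target*. Targets are independent and uniform over all $n$ users. As in the calculations of [1], a user may be its own target. A slot has two steps.

1. Each user may *pull*: it names one piece that it lacks, and the request goes to its target.
2. Each user uploads at most one piece that it holds. It may answer one of the requests it has just received. Alternatively, if it did not pull, it may *push* a piece to its target.

Downloads are not limited, and a piece can be relayed from the slot after it arrives. Pieces are never coded. The source may pad the file with blank pieces, so we regard the file as an unending sequence $1,2,\ldots$. We write $T^k$ for the first slot at whose end all users hold pieces $1,\ldots,k$. Logarithms without a base are natural.

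Our lower bound and our protocol concern two classes of protocols.

- A protocol is *target-blind* if the choices in step 1 use no information about present or future targets, and the choices in step 2 use no such information apart from where the current requests went. The choices may otherwise depend on the whole history of the network.
- A target-blind protocol is *one-sided* if each user's choices depend only on $n$, the slot number, private coin flips, and the numbers and arrival times of the pieces and requests it has itself received.

The upload constraint in [1] does not specify which upload takes place when several compete. In step 2 we leave this to the uploader. Thus a user may prefer one request to another, and may *withdraw* a planned push in order to answer a request, as in [7]. Theorem 3 treats the case in which withdrawal is forbidden. Like INTERLEAVE, our protocols use a common clock. Unlike INTERLEAVE, they also use the value of $n$.

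## 3 Our Results: The Optimal Time and a Protocol Attaining It

We define the constant $\kappa$, state the lower bound, and then describe the protocol that matches it.

For $0.25\le z\le0.26$ let
$$\gamma=1-\frac{1-z}{\log(1/z)},\qquad a=\frac z\gamma,\qquad r=\frac{1-\gamma}{1-a}.$$
Fix $z$ in this interval so that
$$\frac{a^2}{\gamma}+\frac{a(1-a)}{1-z}=1. \tag{1}$$
This is possible because the left side is $0.977\ldots$ at $z=0.25$ and $1.068\ldots$ at $z=0.26$. Define
$$\kappa=\log\frac1{1-a}+\frac1r. \tag{2}$$
Numerically, $z\approx0.2526$, $a\approx0.5529$, $r\approx1.215$ and $\kappa\approx1.6281$. Theorems 1 and 2 hold for any root of (1) in the interval, so $\kappa$ does not depend on the choice of root.

**Theorem 1** For every target-blind protocol and all $n\ge2$, $k\ge1$ and $s\ge0$,
$$P\left[T^k\ge \kappa k+\log_2 n-15\left(1+\frac kn+s\sqrt k\right)\right]\ge1-e^{-s^2}.$$

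Taking $s=(k+\log n)^{1/4}$ gives $T^k\ge(1-o(1))(\kappa k+\log_2 n)$ with probability $1-o(1)$ as $n\to\infty$, uniformly in $k$.

The following informal picture explains (2) and motivates the protocol. Let $g(x)=1-r(x-a)$, so that $g(a)=1$ and $g(1)=\gamma$. The appendix shows that
$$\int_a^1\frac{r\,dx}{x\,g(x)}=1,\qquad \frac1\gamma+\int_a^1\frac{dx}{x^2g(x)}=\frac1{a^2}. \tag{3}$$
Pushing a piece to a fraction $a$ of the users takes $\log\frac1{1-a}$ slots of the whole network's capacity. Suppose pulls then carry $r$ pieces per slot from fraction $a$ to fraction $1$, with pieces at all intermediate fractions present at once and rarer pieces served first. A user is left free by pieces rarer than $x$ with probability $g(x)$, so a request for a piece at fraction $x$ succeeds with probability $xg(x)$. The first identity in (3) says that this flow needs exactly one request per user per slot. The second is the condition that makes $a$ the best point at which to switch from pushing to pulling.

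A protocol following this plan has two further tasks. The $\log_2 n$ slots of initial growth must be paid only once. Also, the unluckiest user must keep pace with the others, even when $k$ is only of order $\log n$. We handle the first by *seeding* pieces in the background, and the second by a *rescue* rule.

The protocol has integer parameters $D\ge2$ and $J,B\ge1$, and a real parameter $\beta>0$. None of them depends on $n$ or $k$. Put
$$m=\lceil\beta\log_2 n\rceil,\quad K=Bm,\quad M=(B+J)m,\quad \Delta=\frac{1-a}{J+4},\quad x_j=a+j\Delta,$$
$$\mu_j=\frac1{x_j}\log\frac{g(x_j)}{g(x_{j+1})},\qquad \ell=\lceil m/r\rceil,\qquad \ell_j=\lfloor\mu_j\ell\rfloor\qquad(0\le j<J).$$
The appendix shows that
$$\sum_{j<J}\mu_j\le1,\qquad \mu_j\le4r\Delta. \tag{4}$$
Finally, let $y_t=2^{\,t-\lfloor t/D\rfloor}$, and let $L$ be the largest $t$ with $y_t\le nm^{-4/3}$.

A *run* handles $K$ new pieces of the file, followed by $Jm$ blank pieces. Within the run these are numbered $1,\ldots,M$ and grouped into consecutive *blocks* $1,\ldots,B+J$ of $m$ pieces each. Slots are counted from the start of the run. The following process operates throughout the run.

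---

SEEDING:

- In slot $p\le M$ the source pushes piece $p$. The source takes no other part in the run.
- Every other user has at most one *label*, and initially none. A user receiving piece $p$ in one of the slots $p,\ldots,p+L$ takes label $p$, unless it has or simultaneously acquires a higher label.
- In slot $p+t$, for $1\le t\le L$, each user with label $p$ is a *carrier*: it pushes $p$ and does nothing else. If $D$ divides $t$, it erases its label before processing that slot's arrivals.
- After slot $p+L$, users with label $p$ are called *seeds* of $p$.

---

Erasing labels slows the growth of a piece only slightly, and it keeps any one user from being a carrier for long.

---

CASCADE: Time is divided into cycles, each consisting of a run and a repair phase. The first $L+m$ slots of a run are used only for SEEDING. They are followed by $B+J$ *epochs*. In epoch $i$, users other than the source and the current carriers go through the four phases below. Instructions about blocks numbered below $1$ are void.

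1. *Coloring*, $\lceil m^{2/3}\rceil$ slots. In every slot, each seed of a piece in block $i$ pushes that piece. Each user reached by such pushes picks one of them uniformly at random, and takes its piece as its *color* for the epoch.
2. *Push*, $\lceil m\log\frac1{1-a}\rceil$ slots. In every slot, each user with a color pushes it.
3. *Pull*, $\ell$ slots. Block $i-j$ is at *level* $j$, for $0\le j<J$. For each level $j$, each user picks $\ell_j$ of its missing pieces at that level uniformly at random, or none if it misses fewer than $\ell_j$. It assigns all the picked pieces to distinct slots of the phase uniformly at random, and requests each in its slot. Among requests for pieces that it held at the start of the phase, a user answers one of the lowest level.
4. *Cleanup*, $\lceil40\Delta m\rceil$ slots. In every slot, each user requests its lowest missing piece of block $i-J+1$, if any, and answers a request if it can.

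*Rescue.* A user is *late* in epoch $i$ if it lacks a piece of block $i-J$ when the epoch starts. During phases 2–4, a late user who is not currently a carrier does nothing except request its lowest missing piece of that block. A user who is not late, not a carrier and not the source answers such a request in preference to any other upload.

*Repair*, $\lceil11\log n\rceil$ slots. In every slot, each user requests the lowest file piece it lacks among those handled by the runs so far. Every user, including the source, answers a request for the lowest piece that it can.

Ties between requests are broken uniformly at random.

---

The pull phase is well defined because $\sum_j\ell_j\le\ell$, by (4). The role of each push or request can be read from its piece number and the slot number, so CASCADE is one-sided.

**Theorem 2** For every $\epsilon>0$ there are parameters $D,J,B,\beta$ with the following property. For every $0<c<1$, all $n\ge n_0(\epsilon,c)$ and every $k\ge1$, CASCADE satisfies
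$$P\left[T^k\le(\kappa+\epsilon)k+(1+\epsilon)\log_2 n\right]\ge1-n^{-c}.$$

Together, Theorems 1 and 2 show that the optimal time is $(1+o(1))(\kappa k+\log_2 n)$. The protocol does not depend on $k$. As with INTERLEAVE, the guarantee therefore applies to each initial segment of a file or stream.

Only the rescue rule withdraws pushes. The constant $\kappa$ can be reached without it.

**Theorem 3** For every $\epsilon>0$ there are a constant $C_\epsilon$ and a one-sided protocol in which every user decides whether to push before seeing the requests of the slot, such that for every $0<c<1$, all $n\ge n_0(\epsilon,c)$ and every $k\ge1$,
$$P\left[T^k\le(\kappa+\epsilon)k+C_\epsilon\log^2 n\right]\ge1-n^{-c}.$$

Several ingredients are borrowed. Pushing a young rumor and pulling an old one goes back to [8, 9]. Precedence for the newest piece in SEEDING follows PRIORITY PUSH in [1], and the cleanup and repair phases follow SEQUENTIAL PULL from the same paper. Making each user responsible for one piece follows the coloring of [5] and the ADVOCATE protocol of [1]. Serving rare pieces first is familiar from BitTorrent [10]. The proof of Theorem 1 is a weighted form of the counting of attempts in [1, Theorems 1 and 4].

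## 4 One-sided Protocols

This section proves Theorems 1–3. We use the bounds $\frac12<a<\frac23$ and $\frac32<\kappa<2$, which are checked in the appendix.

### 4.1 The Lower Bound

We give each new copy of a piece a weight that depends on how common the piece already is. With suitable normalization, completing a piece requires weight about $\kappa$, while no mixture of pushes and pulls earns more than about $1$ per slot.

Put $\lambda=\frac{a^2}{1-a}$ and $W=\frac1{1-a}<3$, and define
$$w(x)=\begin{cases}\dfrac1{1-x},&0\le x\le a,\\[2ex] \lambda\left(\dfrac1\gamma+\displaystyle\int_x^1\frac{dy}{y^2g(y)}\right),&a\le x\le1.\end{cases}$$
By (3), both formulas give $W$ at $x=a$. Thus $w$ increases to $W$ and then strictly decreases, and $(1-x)w(x)\le1$ for all $x$. For $0\le s\le W$ let
$$\psi(s)=1-r\,\big|\{x\in[a,1]:w(x)>s\}\big|,\qquad \Psi(s)=\int_0^s\psi,$$
where $|\cdot|$ denotes length. Then $\psi=\gamma$ on $[0,w(1)]$, and $\psi(w(x))=g(x)$ for $a\le x\le1$.

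**Lemma 1** We have $\Psi(w(x))=\lambda/x$ for $a\le x\le1$. Moreover,
$$\int_0^W(1-\psi)=1,\qquad \int_0^W\psi\log\frac1\psi=\lambda,\qquad \int_0^1w=\kappa.$$

**Proof of Lemma 1:** The functions $\Psi(w(x))$ and $\lambda/x$ both equal $\lambda$ at $x=1$, and both have derivative $-\lambda/x^2$. So they coincide. In particular, $\int_0^W(1-\psi)=W-\lambda/a=1$.

Next, $\log\frac1{\psi(s)}=\int_a^1\mathbf 1_{\{w(x)>s\}}\frac{r\,dx}{g(x)}$. By Fubini's theorem and (3),
$$\int_0^W\psi\log\frac1\psi=\int_a^1\Psi(w(x))\frac{r\,dx}{g(x)}=\lambda.$$
Finally, $\int_a^1w=\frac1r\int_0^W(1-\psi)=\frac1r$ and $\int_0^aw=\log\frac1{1-a}$. ∎

Let $N_p$ be the number of users holding piece $p$, and define
$$\Phi=\frac1n\sum_{p\le k}\ \sum_{h=1}^{N_p-1}w(h/n).$$

**Lemma 2** Under any target-blind protocol, the increase of $\Phi$ in one slot lies in $[0,W]$. Its conditional mean given the past is at most $1+W/n$.

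**Proof of Lemma 2:** The first claim holds because a slot has at most $n$ uploads.

Condition on the past and on the pieces named in step 1, but not on the targets. Let $U$ be the set of users who pull, and let $f_p=N_p/n$ at the start of the slot. Give a request for piece $p\le k$ the *value* $w(\max\{f_p,a\})$, and give all other requests value $0$.

Deliver the uploads one at a time, with the answers first. An answer raises $n\Phi$ by at most the value of its request, since $w(\max\{f,a\})=\max_{x\ge f}w(x)$. The target of a push is uniform given everything that precedes it. If the piece then has $h$ holders, the push raises $n\Phi$ by at most $(1-h/n)w(h/n)\le1$ in expectation.

Let $\mathcal R_u$ be the set of all requests, wherever they go, for pieces that user $u$ holds. Each reaches $u$ independently with probability $1/n$. Let $V_u$ be the largest value among those that do, or $0$ if none does. The expected increase of $n\Phi$ is at most
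$$\sum_{u\in U}E[V_u]+\sum_{u\notin U}E[\max\{1,V_u\}]. \tag{5}$$

Define $\pi_u=\frac1n\sum_{\rho\in\mathcal R_u}\Psi(\text{value of }\rho)$. A request for $p\le k$ lies in $nf_p$ of the sets $\mathcal R_u$. By Lemma 1 it contributes $f_p\lambda/\max\{f_p,a\}\le\lambda$ to $\sum_u\pi_u$. Hence
$$\sum_u\pi_u\le\lambda|U|. \tag{6}$$

Suppose $u\notin U$. For $0\le s\le W$ we have $s-\Psi(s)=\int_0^s(1-\psi)\le1$. So $\max\{1,V_u\}\le1+\Psi(V_u)$, and therefore
$$E[\max\{1,V_u\}]\le1+\pi_u. \tag{7}$$

Suppose $u\in U$. Let $n\Lambda(s)\le n$ be the number of requests in $\mathcal R_u$ of value greater than $s$. Since $0\le e^{-1/n}-(1-\frac1n)\le n^{-2}$,
$$P[V_u>s]=1-\left(1-\tfrac1n\right)^{n\Lambda(s)}\le1-e^{-\Lambda(s)}+\tfrac1n.$$
The tangent to the concave function $1-e^{-\Lambda}$ at $\Lambda=\log\frac1{\psi(s)}$ gives
$$1-e^{-\Lambda(s)}\le1-\psi(s)-\psi(s)\log\frac1{\psi(s)}+\psi(s)\Lambda(s).$$
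Integrate over $[0,W]$. Since $\int_0^W\psi\Lambda=\pi_u$, Lemma 1 yields
$$E[V_u]\le1-\lambda+\pi_u+W/n. \tag{8}$$
By (6), (7) and (8), the sum (5) is at most $n+W$. ∎

**Proof of Theorem 1:** Let $t_0=\lceil\log_2 n\rceil-1$. The number of users holding any piece at most doubles in each slot. So $T^k>t_0$, and fewer than $n$ uploads occur in the first $t_0$ slots. In particular $\Phi\le W$ at time $t_0$.

The total variation of $w$ is at most $2W$. Comparing the sum in $\Phi$ with $\int_0^1 w$ shows that $\Phi\ge k(\kappa-3W/n)$ at time $T^k$.

Let $t=\lfloor\kappa k+1-15(1+k/n+s\sqrt k)\rfloor$, so that $t\le2k$. If the bound in the theorem fails, then $T^k\le t_0+t$. This is impossible if $t\le0$. Otherwise it requires the increments of $\Phi$ in the $t$ slots after $t_0$ to exceed their conditional means by a total of at least
$$k\left(\kappa-\frac{3W}n\right)-W-t\left(1+\frac Wn\right)\ge15s\sqrt k.$$
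By Lemma 2 and the Azuma–Hoeffding inequality, this has probability at most $\exp\left(-\frac{(15s)^2k}{2tW^2}\right)\le e^{-s^2}$. ∎

### 4.2 A Single Run

Fix $D,J,B,\beta$ and let $n\to\infty$, so that $m=\Theta(\log n)$. Every $o(\cdot)$ stands for a deterministic bound that is uniform over users, pieces, slots and the histories under consideration. In a lemma, the bounds in the conclusion may depend on those in the hypothesis. This is harmless, because a run has a bounded number of phases. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

We use McDiarmid's inequality [11]. If $F$ is a function of $N$ independent variables, and changing one of them changes $F$ by at most $d$, then $P[|F-EF|\ge s]\le2\exp(-2s^2/(Nd^2))$. When $N=O(n\log n)$ and $d=O(1)$, this gives, for large $n$,
$$|F-EF|\le n^{2/3}\ \text{ w.o.p.},\qquad E|F-EF|\le n^{2/3}. \tag{9}$$

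The following proposition is proved in the appendix.

**Proposition 1 (Seeding)** SEEDING makes at most $5My_L=O(nm^{-1/3})$ pushes in a run. For every $0<c<1$, the following hold with probability $1-o(n^{-c})$:

(i) every piece $p$ has $(1-o(1))y_L$ seeds in every slot of the run after slot $p+L$;

(ii) no user is a carrier in more than $m/4$ slots.

Give each user two independent targets per slot. It uses the first when it is the source or a carrier, and the second otherwise. SEEDING depends only on the first targets. We condition on them and assume (i) and (ii). For the rest of this subsection, "target" means the second target. These targets remain independent and uniform. We realize uniform choices among pushes or requests by attaching an independent uniform *mark* in $[0,1]$ to each target, with the smallest mark winning.

In a given epoch, call a user *exceptional* if it is the source, if it is late, or if it receives a SEEDING push at any time during the run. Call the other users *ordinary*. The set $X$ of exceptional users is determined when the epoch starts. In Lemmas 3–6 we assume that $|X|=o(n)$, and probabilities are conditional on the history before the phases in question.

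For a given block, let $H(u)$ be the set of its pieces held by user $u$. Define
$$\Gamma_x=\sum_u\big||H(u)|-xm\big|+\sum_{p\text{ in the block}}|N_p-xn|.$$
The block is *$x$-balanced* if $\Gamma_x=o(nm)$. Adding or removing one copy changes $\Gamma_x$ by at most $2$. So balance is unaffected by changing $o(nm)$ copies.

An epoch lasts $\tau=(\kappa+40\Delta+o(1))m\ge m$ slots. Epoch $i$ starts after slot $L+m+(i-1)\tau\ge im+L$, when the seeding of block $i$ is over.

**Lemma 3** W.o.p., after the push phase of epoch $i$, block $i$ is $a$-balanced and each of its pieces has at least $n/2$ holders.

**Proof of Lemma 3:** By Proposition 1, each piece of the block is pushed $(1+o(1))y_Lm^{2/3}$ times during coloring. Since $\frac12nm^{-4/3}<y_L\le nm^{-4/3}$, there are $\Theta(nm^{1/3})$ such pushes in all. A given user receives at least one with probability $1-o(1)$, and each push is equally likely to be the one it picks. So it takes color $p$ with probability $(1+o(1))/m$. Changing one target and its mark changes at most two colors. By (9), w.o.p. the set $C_p$ of ordinary users of color $p$ has size $(1+o(1))n/m$ for every $p$. Condition on such sets.

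Consider *ideal* holdings, in which $u$ holds $p$ exactly when $u$ is the target of a member of $C_p$ in some slot of the push phase. This has probability
$$1-\left(1-\tfrac1n\right)^{|C_p|\lceil m\log\frac1{1-a}\rceil}=a+o(1).$$
For fixed $u$ these events are independent over $p$, so $E\big||H(u)|-am\big|=o(m)$. By (9), each ideal $N_p$ is within $o(n)$ of $an$, both in expected absolute deviation and w.o.p. Hence $E\Gamma_a=o(nm)$. Applying (9) to $\Gamma_a$ shows that the ideal holdings are $a$-balanced w.o.p.

The actual holdings have some extra copies: those of the source, those delivered by seeding and coloring, and those pushed by exceptional users. They may also lack copies because pushes were withdrawn, which happens at most $|X|$ times per slot. Altogether $O(nm^{1/3}+|X|m)=o(nm)$ copies differ, so the block is $a$-balanced.

A member of $C_p$ withdraws a push only when it is the target of a late user. The number of times a late user has its target in $C_p$ has mean $O(|X|m|C_p|/n)=o(n)$. By (9) it is $o(n)$ w.o.p. So every piece has at least $(a-o(1))n\ge n/2$ actual holders. ∎

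The next lemma is the central step. It shows that a pull phase moves every block up by one level.

**Lemma 4** Suppose that when the pull phase starts, the block at each occupied level $j$ is $x_j$-balanced. Then w.o.p. it is $x_{j+1}$-balanced when the phase ends.

**Proof of Lemma 4:** Consider an *ideal* phase in which all users, including the exceptional ones, follow the rules of phase 3. Couple it to the actual phase by using the same request schedules, targets and marks. Schedules and the sets of pieces on offer are fixed when the phase starts. So in each slot, an ordinary user who is not the target of an exceptional user makes the same upload in both versions. The two outcomes differ in $O(|X|\ell)=o(nm)$ copies, and it suffices to treat the ideal phase.

Let $H_j(u)$ be the set of level $j$ pieces that $u$ holds at the start. By Markov's inequality, all but $o(n)$ users satisfy $|H_j(u)|=(x_j+o(1))m$ at every occupied level. Likewise, all but $o(m)$ pieces at level $j$ have $(x_j+o(1))n$ holders. Call these users and pieces *typical*. For $j<J$ we have $1-x_j\ge5\Delta$, while $\ell_j\le4\Delta m+O(1)$ by (4). So a typical user makes exactly $\ell_j$ requests at level $j$.

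*Numbers of requests.* A user who misses $d\ge\ell_j$ pieces at level $j$ requests a given one of them in a given slot with probability $\ell_j/(d\ell)\le1/\ell$. For a typical user this probability is $\frac{\mu_j+o(1)}{(1-x_j)m}$. Different users have independent schedules. By (9), w.o.p. the following hold in every slot: each typical level $j$ piece is requested $(\mu_j+o(1))n/m$ times, and every piece is requested $O(n/m)$ times.

Fix schedules with these properties, so that only targets and marks remain random. For a typical user $v$ and an occupied level $h$, the number of requests in a slot for pieces of $H_h(v)$ is then $(\mu_hx_h+o(1))n$.

*Success of a request.* Suppose a level $j$ request with mark $\theta$ reaches a typical user $v$ who held its piece at the start. It is answered exactly when no request that $v$ can serve arrives from a lower level, and none arrives from level $j$ with a smaller mark. All levels below $j$ are occupied. So the probability is
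$$\exp\Big(-\sum_{h<j}\mu_hx_h-\theta\mu_jx_j\Big)+o(1)=g(x_j)e^{-\theta\mu_jx_j}+o(1).$$
Averaging over $\theta$ gives
$$\frac{g(x_j)-g(x_{j+1})}{\mu_jx_j}+o(1)=\frac{r\Delta}{\mu_jx_j}+o(1).$$
A request for a typical piece reaches a typical holder with probability $x_j+o(1)$, and reaches an atypical user with probability $o(1)$. It therefore succeeds with probability $r\Delta/\mu_j+o(1)$.

*Gains.* A typical user makes $(\mu_j/r+o(1))m$ requests at level $j$. They are for distinct pieces, all but $o(m)$ of which are typical. They occupy distinct slots, so their outcomes are independent. The user's gain thus has mean $\Delta m+o(m)$ and variance at most $m$.

A typical level $j$ piece is requested by $(\mu_j/r+o(1))n$ distinct users during the phase, so it gains $\Delta n+o(n)$ holders in expectation. Changing one target and its mark affects the uploads of at most two users in one slot. So (9) applies to this gain.

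Atypical users and pieces contribute only $o(nm)$ to $\Gamma_{x_{j+1}}$. Hence $E\Gamma_{x_{j+1}}=o(nm)$ at the end of the phase. Applying (9) to $\Gamma_{x_{j+1}}$ completes the proof. ∎

**Lemma 5** Suppose that when the cleanup phase starts, its block is $x_J$-balanced and each of its pieces has at least $n/2$ holders. Then w.o.p. all but $o(n)$ users hold the whole block when the phase ends.

**Proof of Lemma 5:** Since $x_J=1-4\Delta$, all but $o(n)$ users are ordinary and miss at most $5\Delta m$ pieces of the block.

In each slot, first reveal all marks and the targets of the exceptional users. Then reveal the targets of the ordinary users in increasing order of mark. At any point, call a user *free for $p$* if it is ordinary, held $p$ at the start of the phase, and is not among the targets revealed so far in this slot. If an ordinary user's request for $p$ reaches a user who is free for $p$ at that point, the request is answered.

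After all targets of a slot are revealed, the expected number of users free for $p$ is at least $(\frac1{2e}-o(1))n$, and $\frac1{2e}>\frac16$. By (9), w.o.p. every piece has at least $n/6$ free users throughout the phase.

When the target of an ordinary user $u$ in slot $t$ is revealed, define an indicator $\xi_{u,t}$ whose conditional mean is exactly $1/6$, as follows. If $u$ is requesting a piece with at least $n/6$ free users, thin the event that it reaches one of them, using an extra coin. Otherwise use an independent coin. The $\xi_{u,t}$ are then independent Bernoulli variables.

On the event of the previous paragraph, an ordinary user who misses at most $5\Delta m$ pieces finishes if $\sum_t\xi_{u,t}\ge5\Delta m$. Since $40/6>5$, this inequality fails with probability $o(1)$, independently for different users. By (9), w.o.p. it fails for only $o(n)$ users. ∎

**Lemma 6** For $i>J$, w.o.p. every user holds block $i-J$ at the end of epoch $i$.

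**Proof of Lemma 6:** Only late users need attention. Phases 2–4 last at least $\kappa m>3m/2$ slots. By Proposition 1, a late user is free to pull in at least $5m/4$ of them.

Every ordinary user holds the whole block. So a late user's request is answered whenever its target is ordinary and is not the target of another late user. Whatever the past, this fails with probability at most $2|X|/n=o(1)$. A late user who does not finish has more than $m/4$ unanswered requests. The probability of this is at most
$$2^\tau\,(2|X|/n)^{m/4}=n^{-\omega(1)},$$
because $\tau=O(m)$ and $m=\Theta(\log n)$. A union bound over users completes the proof. ∎

**Lemma 7** Let $0<c<1$. For large $n$, the following holds with probability at least $1-n^{-c}$: for every $b\le B$, all users hold block $b$ by slot $L+m+(b+J)\tau$ of the run.

**Proof of Lemma 7:** Assume the conclusions of Proposition 1. We show by induction that w.o.p., when epoch $i$ starts:

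- there are $o(n)$ late users;
- for $1\le j<\min\{i,J\}$, block $i-j$ is $x_j$-balanced and each of its pieces has at least $n/2$ holders.

This is trivial for $i=1$. If it holds for $i$, then $|X|=o(n)$. The coloring and push phases do not affect blocks $i-1,\ldots,i-J+1$, and Lemma 3 prepares block $i$ for level $0$. Lemma 4 then advances the blocks at all occupied levels. If $i\ge J$, Lemma 5 shows that $o(n)$ users are late in epoch $i+1$. If $i<J$, none are. This completes the induction.

Lemma 6, applied to epoch $b+J$, now gives the claim. ∎

### 4.3 CASCADE

For very large $k$, some runs will fail. We show that the repair phases keep up with these failures. Call a piece *incomplete* if some user lacks it.

**Lemma 8** Suppose that some file piece handled so far is incomplete when a repair phase starts. With probability at least $1-1/n$, the lowest such piece is complete when the phase ends.

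**Proof of Lemma 8:** Suppose the piece has $N<n$ holders. All other users request it, and no lower piece is requested. So the number $Z$ of new holders in a slot is the number of holders who receive a request for it. Thus $Z\le N$ and
$$E[Z]=N\left(1-\left(1-\tfrac1n\right)^{n-N}\right)\ge\frac{N(n-N)}{2n}.$$
The quantity $\phi=n/N-1$ decreases by $\frac{nZ}{N(N+Z)}\ge\frac{nZ}{2N^2}$, which has mean at least $\phi/4$. Initially $\phi\le n$, and $\phi\ge1/n$ as long as the piece is incomplete. By Markov's inequality, the failure probability is at most $n^2(3/4)^{11\log n}\le1/n$. ∎

Call a cycle *good* if all its new file pieces are complete before its repair phase, and that phase completes the lowest incomplete file piece handled so far, if there is one.

**Lemma 9** Suppose each cycle handles $K$ new file pieces and, given the past, is good with probability at least $1-q$, where $4eKq\le1$. Then for every $s\ge0$, the first $sK$ pieces are complete after $s$ cycles with probability at least $1-4eK^2q$.

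**Proof of Lemma 9:** Let $Q_s$ be the number of these pieces that are incomplete, and let $F_s=e^{Q_s/K}-1$. A good cycle gives $Q_s\le\max\{Q_{s-1}-1,0\}$, and hence $F_s\le e^{-1/K}F_{s-1}$. Any cycle gives $Q_s\le Q_{s-1}+K$, and hence $F_s\le e(F_{s-1}+1)$. Therefore
$$E[F_s]\le(e^{-1/K}+eq)E[F_{s-1}]+eq\le\left(1-\tfrac1{4K}\right)E[F_{s-1}]+eq.$$
Since $F_0=0$, we get $E[F_s]\le4eKq$. If $Q_s>0$ then $F_s\ge1/K$, so Markov's inequality gives the claim. ∎

**Proof of Theorem 2:** We may assume $\epsilon<1$. Choose $J$, $D$, $\beta$ and $B$, in this order, so that
$$40\Delta<\frac\epsilon2,\qquad \frac D{D-1}\le1+\frac\epsilon2,\qquad (3J+4)\beta<\frac\epsilon2,\qquad \beta B\ge\frac{20}\epsilon.$$
For large $n$ we have $\tau\le(\kappa+\frac\epsilon2)m\le3m$, and so $m+(J+1)\tau\le\frac\epsilon2\log_2 n$. Since $y_L\le n$, we also have $L\le(1+\frac\epsilon2)\log_2 n$. For $1\le k'\le K$, it follows that
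$$L+m+(\lceil k'/m\rceil+J)\tau\le\left(\kappa+\tfrac\epsilon2\right)k'+(1+\epsilon)\log_2 n. \tag{10}$$
For $k'=K$ the left side is the length of a run. Adding the repair phase, a cycle lasts at most
$$\left(\kappa+\tfrac\epsilon2\right)K+10\log_2 n\le(\kappa+\epsilon)K$$
slots.

Fix $c'$ with $c<c'<1$. Each run concerns new pieces and is independent of the past. By Lemmas 7 and 8, Lemma 9 applies with $q=2n^{-c'}$.

Write $k=sK+k'$ with $1\le k'\le K$. Except with probability $4eK^2q+n^{-c'}$, the first $sK$ pieces are complete after $s$ cycles, and run $s+1$ satisfies the conclusion of Lemma 7. Since $K=O(\log n)$, this error is at most $n^{-c}$ for large $n$, whatever $k$ is. On the good event, (10) gives
$$T^k\le(\kappa+\epsilon)sK+(\kappa+\epsilon)k'+(1+\epsilon)\log_2 n,$$
as required. ∎

**Proof of Theorem 3:** Assume $\epsilon<1$, let $\eta=\epsilon/14$, and take the parameters chosen above for $\eta$. Remove the rescue rule, so that no user is ever treated as late. Pushes are then never withdrawn.

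A cycle now consists of $S=\lceil\log n\rceil$ runs, a catch-up phase of $\lceil12\eta SK\rceil$ slots, and a repair phase. In each catch-up slot, every user requests its lowest missing file piece of this cycle, and answers a request if it can.

Fix $c'$ with $c<c'<1$. Proposition 1 and Lemmas 3–5 remain valid with no late users, as does the induction in Lemma 7. So there is a $\delta=o(1)$ such that, with probability at least $1-n^{-c'}$, a run is *successful* in the following sense: each of its file pieces reaches at least $n/2$ users, and all but $\delta n$ users receive all of them.

Fix a user other than the source. For each run, consider the event that the run is successful but this user misses one of its file pieces. These events are independent. By symmetry among the users other than the source, each has probability at most $2\delta$. The probability that more than $\eta S$ of them occur in a cycle is at most $2^S(2\delta)^{\eta S}=n^{-\omega(1)}$.

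So, except with probability $Sn^{-c'}+n^{-\omega(1)}$, every user enters the catch-up phase missing at most $\eta SK$ pieces of the cycle, and each of these has at least $n/2$ holders. Whatever the past, a request is then answered with probability at least $\frac12(1-\frac1n)^{n-1}>\frac16$. Since $SK=\Theta(\log^2 n)$, a Chernoff bound shows that w.o.p. all users finish within the phase.

Lemma 9 now applies with $SK$ in place of $K$ and $q=(S+1)n^{-c'}$. Its error bound is at most $n^{-c}$ for large $n$. A cycle lasts at most $(\kappa+13\eta)SK+1\le(\kappa+\epsilon)SK$ slots. Considering the first $\lceil k/(SK)\rceil$ cycles gives $T^k\le(\kappa+\epsilon)(k+SK)$ with probability at least $1-n^{-c}$. ∎

## 5 Discussion

For uncoded gossip with uniform contacts and one upload per slot, where users know $n$ and choose among competing uploads, we have shown that:

- the optimal one-sided completion time is $(1+o(1))(\kappa k+\log_2 n)$, uniformly in $k$;
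- knowing the full history of the network gives no first-order advantage, as long as the next target is unknown;
- for $k\gg\log^2 n$, the same optimum is reached without withdrawing pushes.

For long files, one-sided selection with random contacts therefore takes about 63% more time than a centralized schedule.

The upper bounds are asymptotic. Some error terms in their proof decay only like a small power of $1/\log n$, and we do not claim that CASCADE beats INTERLEAVE on networks of practical size. We leave open whether the optimum can be reached without knowing $n$, and what it is when pushes cannot be withdrawn and $k=O(\log^2 n)$. Theorem 1 does not apply to coding, to selection based on the target's address, or to the soft upload constraint of [1].

## 6 Appendix

### 6.1 Lemma on the Constants

**Lemma 10** We have $\frac12<a<\frac23$ and $\frac32<\kappa<2$. Moreover, (3) and (4) hold.

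**Proof of Lemma 10:** The function $(1-z)/\log(1/z)=\int_0^1z^t\,dt$ increases with $z$. So $\gamma$ decreases and $a$ increases on $[0.25,0.26]$. Evaluating at the endpoints gives $0.45<\gamma<0.46$ and $0.54<a<0.58$. Substituting these ranges into (2) gives $1.53<\kappa<1.73$.

Put $b=1+ra=\frac{1-z}{1-a}$, so that $g(x)=b-rx$. Then
$$\int_a^1\frac{r\,dx}{xg(x)}=\frac rb\left[\log\frac x{g(x)}\right]_a^1=\frac{1-\gamma}{1-z}\log\frac1z=1.$$
Since $\frac1{x^2g(x)}=\frac1b\left(\frac1{x^2}+\frac r{xg(x)}\right)$, it follows that
$$\int_a^1\frac{dx}{x^2g(x)}=\frac1{ab}=\frac{1-a}{a(1-z)}.$$
The second identity in (3) is therefore a restatement of (1).

For (4), note that $\mu_j=\int_{x_j}^{x_{j+1}}\frac{r\,dx}{x_jg(x)}$ and $a\gamma=z\ge\frac14$. This gives $\mu_j\le\frac{r\Delta}{a\gamma}\le4r\Delta$. Also, $xg(x)\le1$ on $[a,1]$ and $1-x_J=4\Delta$. So (3) gives
$$\sum_{j<J}\mu_j\le\int_a^{x_J}\frac{r\,dx}{xg(x)}+\frac{r\Delta}\gamma\sum_{j<J}\left(\frac1{x_j}-\frac1{x_{j+1}}\right)\le1-4r\Delta+\frac{r\Delta}{a\gamma}\le1.$$
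This proves the lemma. ∎

### 6.2 Proof of the Seeding Proposition

As in the analysis of classical gossip in [1], we show that there are no collisions while a piece is very rare, and relatively few afterwards.

We use the following standard bound. Let $Z$ be a sum of successively revealed indicators, whose conditional means are bounded by constants with sum at most $\nu$. Then $E[Z]\le\nu$ and $E[e^Z]\le e^{(e-1)\nu}$, so
$$P[Z>0]\le\nu,\qquad P[Z\ge2\nu+s]\le e^{-s}. \tag{11}$$

**Proof of Proposition 1:** Fix a piece $p$. For $0\le t\le L$, let $Y_t$ be the number of users with label $p$ at the end of slot $p+t$. This number at most doubles in a slot, and cannot increase when $D$ divides $t$. So $Y_t\le y_t$. Each power of two occurs at most twice in the sequence $(y_t)$, so $\sum_{t\le L}y_t\le4y_L$. The total number of SEEDING pushes is therefore at most $M(1+4y_L)\le5My_L$.

For (ii), each push that a user receives makes it a carrier for at most $D$ slots. The number of pushes it receives is dominated by a binomial variable of mean $5My_L/n$, which is at most $1$ for large $n$. This number is at least $h$ with probability at most $1/h!$. For $h=\lceil m/(4D)\rceil$ this is $n^{-\omega(1)}$, and a union bound over users proves (ii).

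For (i), we have $Y_0=1$ unless the source targets itself in slot $p$, which has probability $1/n$. Let $1\le t\le L$. Let $G$ consist of the source and the users whose label is at least $p$ at the start of slot $p+t$. Higher pieces are younger, so $|G|\le1+My_{t-1}\le2My_{t-1}$.

Reveal the targets of the pushes of higher pieces first, and then those of the pushes of $p$. Call a push a *collision* in either of two cases:

- it is a push of a higher piece that lands on a carrier of $p$;
- it is a push of $p$ that lands in $G$ or on a previously revealed target.

Let $Z_t$ be the number of collisions. Every push of $p$ that is not a collision gives label $p$ to a new user. When $D$ does not divide $t$, every carrier of $p$ that is not hit by a higher piece keeps its label. Therefore
$$Y_t\ge\frac{y_t}{y_{t-1}}Y_{t-1}-Z_t. \tag{12}$$
There are at most $|G|$ pushes of higher pieces, and each collides with conditional probability at most $y_{t-1}/n$. There are at most $y_{t-1}$ pushes of $p$, and each collides with conditional probability at most $2|G|/n$. So (11) applies to $Z_t$ with $\nu_t=6My_{t-1}^2/n$.

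After slot $p+L$ no user acquires label $p$, and a seed loses it only by receiving a SEEDING push. Let $Z_{L+1}$ count the later SEEDING pushes that land on the $Y_L$ initial seeds. There are at most $5My_L$ later pushes, so (11) applies with $\nu_{L+1}=6My_L^2/n$. If $Y_0=1$, then (12) shows that the number of seeds always lies between
$$y_L\left(1-\sum_{t=1}^{L+1}\frac{Z_t}{y_{t-1}}\right)\quad\text{and}\quad y_L.$$

Let $\theta=(1-c)/4$. If $y_{t-1}\le n^\theta$, then $Z_t=0$ except with probability $6Mn^{2\theta-1}$. Otherwise, $Z_t\le2\nu_t+n^{\theta/2}$ w.o.p. There are $O(\log^2 n)$ pairs $(p,t)$. So these bounds, together with $Y_0=1$, hold for all pieces except with probability $O(n^{2\theta-1}\log^3 n)=o(n^{-c})$. When they hold,
$$\sum_{t=1}^{L+1}\frac{Z_t}{y_{t-1}}\le\frac{48My_L}n+(L+1)n^{-\theta/2}=O(m^{-1/3}).$$
This proves (i). ∎

## References

[1] S. Sanghavi, B. Hajek and L. Massoulié, "Gossiping with multiple messages," *IEEE Transactions on Information Theory* 53(12), 2007. Theorem numbers and quoted bounds refer to arXiv:cs/0612118.

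[2] J. Mundinger, R. R. Weber and G. Weiss, "Optimal scheduling of peer-to-peer file dissemination," arXiv:cs/0606110, 2006.

[3] S. Deb, M. Médard and C. Choute, "Algebraic gossip: a network coding approach to optimal multiple rumor mongering," *IEEE Transactions on Information Theory* 52(6), 2006.

[4] B. Haeupler, "Analyzing network coding gossip made easy," *Proc. STOC*, 2011. arXiv:1010.0558.

[5] Y. Fernandess and D. Malkhi, "On collaborative content distribution using multi-message gossip," *Proc. IPDPS*, 2006.

[6] T. Bonald, L. Massoulié, F. Mathieu, D. Perino and A. Twigg, "Epidemic live streaming: optimal performance trade-offs," *Proc. SIGMETRICS*, 2008.

[7] "Modeling and performance analysis of pull-based live streaming schemes in peer-to-peer network," arXiv:1302.4030, 2013.

[8] A. Demers et al., "Epidemic algorithms for replicated database maintenance," *Proc. PODC*, 1987.

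[9] R. Karp, C. Schindelhauer, S. Shenker and B. Vöcking, "Randomized rumor spreading," *Proc. FOCS*, 2000.

[10] B. Cohen, "Incentives build robustness in BitTorrent," *Workshop on Economics of Peer-to-Peer Systems*, 2003.

[11] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, Cambridge University Press, 1989.
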